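# Adaptive Augmented Lagrangian Methods: Global Convergence without a Compactness Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Curtis, Gould, Jiang, and Robinson for their adaptive augmented Lagrangian (AL) line search method assumes that the iterates stay in a compact set. If the penalty parameter vanishes, it also assumes that this does not happen too fast. We keep their model, steering mechanism, and line search, change the parameter updates, and prove a theorem for semialgebraic problems that assumes nothing about the iterates, feasibility, constraint qualifications, or lower bounds on the objective. Either the iterates converge, to an infeasible stationary point or to an (approximately) first-order stationary point, or their norms tend to infinity. Divergence is always explained by the problem itself: the constraint violation has a stationary point at infinity, or the iterates follow a sequence of exactly feasible points along which the objective is bounded above. In particular, the method converges from every starting point on well-posed problems whose AL subproblems may all be unbounded below. We also prove that the penalty parameter stays bounded away from zero under the linear independence constraint qualification alone.

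## 1. Introduction

Augmented Lagrangian methods [16, 24] handle equality constraints through a sequence of bound-constrained subproblems, and they can be implemented using only matrix-vector products. These subproblems may be unbounded below even when the original problem has a unique solution. The iterates can then be drawn away from the feasible set and never return.

Curtis, Jiang, and Robinson [12] addressed this by *steering*: the penalty parameter $\mu$ is reduced until the trial step predicts enough progress toward feasibility. Curtis, Gould, Jiang, and Robinson [11] gave a line search version. Their main result [11, Theorem 2.4] has three outcomes: the limit points are infeasible and stationary, or $\mu$ stays away from zero and a subsequence is asymptotically stationary, or $\mu\to0$. Stationarity in the last case requires a hypothesis on how fast $\mu$ decreases. The authors leave open whether a constraint qualification can keep $\mu$ away from zero. Moreover, the theorem *assumes* that the iterates are bounded, so it does not say whether steering prevents divergence.

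Later work removes some of these restrictions at the price of others.

- The limit points of safeguarded AL methods, if any exist, are well understood under weak constraint qualifications [2, 3, 5, 19].
- The penalty parameter is classically controlled through second-order conditions [10, 15].
- Bolte, Sabach, and Teboulle [8] prove convergence of the whole sequence, assuming bounded iterates and uniform regularity.
- El Bourkhissi and Necoara [14] and Liu, Deng, Wang, and Wen [22] derive boundedness and convergence with a fixed penalty parameter. They need compact level sets and the linear independence constraint qualification (LICQ) on a whole region.
- Unbounded behavior has been studied for AL methods on convex quadratic problems [13]. Bolte and Pauwels [7] prove a convergence-or-divergence alternative for SQP methods under qualification conditions and Lipschitz gradients. The interior-point method of Hinder and Ye [18] can certify unboundedness of a *shifted* feasible region.

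This paper makes two contributions. The principal one is to remove the compactness assumption. For every twice continuously differentiable semialgebraic problem and every starting point, we classify the behavior of the iterates, including their behavior at infinity (Theorem 2.4). Convergence then follows from conditions on the problem data alone (Corollary 2.5). We know of no earlier result of this kind for an AL method with nonconvex constraints. Second, under the assumptions of [11], we drop the hypothesis on $\mu$ and show that $\mu\to0$ is impossible when the limit points are feasible and satisfy the LICQ (Theorem 2.6).

Section 2 presents the algorithm and the results. Section 3 gives examples, two of which show that the algorithm of [11] has to be modified to obtain them. Section 4 concludes, and the proofs are in Appendices A and B.

*Notation.* Norms are Euclidean. A subscript $k$ on a function denotes its value at the $k$th iterate.

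## 2. An Adaptive Augmented Lagrangian Line Search Algorithm

### 2.1 Preliminaries

We consider
$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c(x)=0,\quad x\in X:=\{x: l\le x\le u\},\tag{2.1}$$
where $c:\mathbb R^n\to\mathbb R^m$, $X\neq\emptyset$, and the bounds may be infinite. Let $\Omega$ be the feasible set, $g=\nabla f$, and $J$ the Jacobian of $c$. As in [11], define
$$v=\tfrac12\|c\|^2,\qquad \ell(x,y)=f(x)-c(x)^Ty,\qquad \mathcal L(x,y,\mu)=\mu\ell(x,y)+v(x),\qquad \pi=y-c(x)/\mu .$$
Then $\nabla_x\mathcal L(x,y,\mu)=\mu\nabla_x\ell(x,\pi)$.

Let $P$ be the projection onto $X$. For $x\in X$ and $G\in\mathbb R^n$, put
$$F(x;G)=P(x-G)-x,\qquad \chi(x;G)^2=\max_{x+s\in X}\big(-2G^Ts-\|s\|^2\big),\qquad \chi\ge0 .$$
Thus $\chi^2/2$ is Fukushima's regularized gap function [17], and $\chi=\|G\|$ when there are no bounds. The maximum is attained at $s=F$, and $-G^TF\ge\|F\|^2$. With $d_i(x)=\min\{x_i-l_i,u_i-x_i\}$, it follows that
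$$\|F\|\le\chi\le\|G\|,\qquad -G^TF=\tfrac12(\chi^2+\|F\|^2),\qquad \chi^2\ge |G_i|\min\{|G_i|,d_i(x)\}.\tag{2.2}$$
Both $F$ and $\chi$ are 1-Lipschitz in $G$; for $\chi$, this holds because $\nabla_G\chi^2=-2F$.

Let $F_L$, $F_{AL}$, and $F_{FEAS}$ denote $F(x;G)$ for $G=\nabla_x\ell$, $\nabla_x\mathcal L$, and $J^Tc$, respectively. Let $F_{OPT}=(F_L,-c)$. A pair $(x,y)$ is *first-order stationary* if $F_{OPT}(x,y)=0$. A point is *infeasible stationary* if $c(x)\ne0$ and $F_{FEAS}(x)=0$. We write
$$G_k=\nabla_x\mathcal L(x_k,y_k,\mu_k),\qquad \chi_k=\chi(x_k;G_k),\qquad \psi(x)=\chi\big(x;J(x)^Tc(x)\big).$$
For $\mu_k\le1$, a componentwise comparison gives
$$\|F_L(x_k,\pi_k)\|\le\chi_k/\mu_k.\tag{2.3}$$

The *LICQ* holds at $x\in\Omega$ if the columns of $J(x)$ with $d_i(x)>0$ have rank $m$. The *error bound* holds at $x\in\Omega$ if $\psi\ge\sigma\|c\|$ on a neighborhood of $x$ in $X$, for some $\sigma>0$ (compare [2, 19]).

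### 2.2 Algorithm description

Let $H_k=\mu_k\nabla^2_{xx}\ell(x_k,y_k)+J_k^TJ_k$. The reductions in the two models of [11] are
$$\Delta\tilde q_k(s)=-G_k^Ts-\max\{\tfrac12s^TH_ks,0\},\qquad \Delta q^v_k(s)=v_k-\tfrac12\|c_k+J_ks\|^2 .$$
We define the Cauchy reductions by one-dimensional maximization:
$$\tilde C_k=\max_{\beta\in[0,1]}\Delta\tilde q_k(\beta F_{AL}),\qquad C^v_k=\max_{\beta\in[0,1]}\Delta q_k^v(\beta F_{FEAS}).$$
When $\chi_k>0$, a trial step is any $s_k$ satisfying
$$x_k+s_k\in X,\qquad \Delta\tilde q_k(s_k)\ge\kappa_1\tilde C_k,\qquad \|s_k\|\le\delta\min\{\chi_k,\ \Delta\tilde q_k(s_k)/\chi_k\}.\tag{2.4}$$
The steering condition, with feasibility target $t_k$, is
$$\Delta q_k^v(s_k)\ge\min\{\kappa_2C_k^v,\ v_k-\tfrac12t_k^2\}.\tag{2.5}$$

The parameter updates differ from those of [11] in three ways. Let $\omega_k=1+\log(1/\mu_k)$.

First, both $x$ and $y$ are safeguarded at the radius $\rho\omega_k$. Expanding truncations are an old device in stochastic approximation [9], outer trust regions for AL methods appear in [4], and growing multiplier bounds appear in [5, 11]. What matters here is that the radius grows more slowly than every power of $1/\mu$.

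Second, a subproblem is considered solved when
$$\chi_k\le\min\{\mu_kT_k,\ \kappa\sqrt{\mu_k}\,\|c_k\|\}.\tag{2.6}$$
Relative tests of this type go back to Rockafellar [25]; see also [15].

Third, a multiplier update leaves $\mu$ unchanged only if its cost is covered by the decrease $b_k$ in $\mathcal L$ since the last update. A related Lyapunov test is used in [8].

**Algorithm 1.** Choose $\{\gamma,\gamma_\alpha,\eta\}\subset(0,1)$, $0<\kappa_2<\kappa_1\le1$, $\delta\ge4$, and $\kappa,\tau,\rho>0$. Choose $x_0\in X$, $\|y_0\|\le\rho$, and $\mu_0\in(0,1]$. Set $t_0=\tau\sqrt{\mu_0}$, $T_0=1/\omega_0$, and $b_0=0$. For $k=0,1,\dots$:

1. Stop if $(x_k,y_k)$ is first-order stationary or $x_k$ is infeasible stationary.
2. Unless changed below, $x,y,\mu,t,T$ keep their values and $b_{k+1}=0$.
3. If $\|x_k\|>\rho\omega_k$, set $\mu_{k+1}=\gamma\mu_k$.
4. Otherwise, if (2.6) holds:
   - (a) If $\|c_k\|\le t_k$, let $y_{k+1}$ be the projection of $\pi_k$ onto $\{y:\|y\|\le\rho\omega_k\}$, and set $t_{k+1}=\tau\sqrt{\mu_k}$ and $T_{k+1}=1/\omega_k$.
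   - (b) If $\|c_k\|>t_k$ or $\|c_k\|^2>b_k/2$, set $\mu_{k+1}=\gamma\mu_k$.
5. Otherwise, compute $s_k$ satisfying (2.4).
   - (a) If (2.5) fails, set $\mu_{k+1}=\gamma\mu_k$.
   - (b) If (2.5) holds, let $\alpha_k$ be the largest element of $\{1,\gamma_\alpha,\gamma_\alpha^2,\dots\}$ such that
   $$D_k:=\mathcal L(x_k,y_k,\mu_k)-\mathcal L(x_k+\alpha_ks_k,y_k,\mu_k)\ge\eta\alpha_k\Delta\tilde q_k(s_k).$$
   Set $x_{k+1}=x_k+\alpha_ks_k$ and $b_{k+1}=b_k+D_k$.

Let $\mathcal R$, $\mathcal Y$, and $\mathcal S$ be the sets of iterations in which the updates in lines 3, 4(a), and 5(b), respectively, are performed. Let $\mathcal M=\{k:\mu_{k+1}<\mu_k\}$. The method is matrix-free, and its parameters require no knowledge of the problem.

### 2.3 Well-posedness and global convergence

**Assumption 2.1.** The functions $f$ and $c$ are twice continuously differentiable on $\mathbb R^n$.

**Theorem 2.2.** *Under Assumption 2.1, every iteration is well defined, and either the algorithm stops or $\mathcal S$ is infinite.*

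From now on we suppose that the algorithm does not stop. The main result needs one more assumption, which concerns only the problem functions.

**Assumption 2.3.** The functions $f$ and $c$ are semialgebraic (for example, polynomial).

**Theorem 2.4.** *Under Assumptions 2.1 and 2.3, either $\sum_k\|x_{k+1}-x_k\|<\infty$ or $\|x_k\|\to\infty$. In the first case $x_k\to x_*$, and one of the following holds:*

- *(i) $x_*$ is an infeasible stationary point.*
- *(ii) $\mu_k$ is eventually constant, $y_k\to y_*$, and $(x_*,y_*)$ is first-order stationary.*
- *(iii) $\mu_k\to0$, $x_*$ is feasible and violates the LICQ, and $F_{OPT}(x_k,\pi_k)\to0$ along the infinite set $\mathcal Y$. If the error bound holds at $x_*$, then $(x_*,y_*)$ is first-order stationary for some $y_*$.*

*In the second case, one of the following holds:*

- *(iv) $\|c_k\|$ converges, $\|c_k\|\ge\|x_k\|^{-N}$ for some $N$ and all large $k$, and*
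$$\liminf_{k\to\infty}\ \|x_k\|\,\psi_k/\|c_k\|=0 .$$
- *(v) There are points $z_k\in\Omega$ with $\|z_k-x_k\|\to0$ such that $f(z_k)$ and $f(x_k)$ have a common limit $f_*\in[-\infty,\infty)$. If $f_*=-\infty$, then (2.1) is unbounded. Otherwise,*
$$\liminf_{k\to\infty}\ \|x_k\|\,\|F_L(x_k,\pi_k)\|=0 .$$

Without bounds, $\psi/\|c\|$ is the norm of the gradient of $\|c\|$. Case (iv) thus says that $\|c\|$ has an asymptotic critical point in the sense of [21]; it is the counterpart of (i) at infinity. The limit in (iii) is an approximate KKT point, so it is also first-order stationary under the cone-continuity property [3].

**Corollary 2.5.** *In addition to Assumptions 2.1 and 2.3, suppose that for every $a>0$:*

- *(a) the set $\{x\in\Omega:f(x)\le a\}$ is bounded;*
- *(b) $\|x\|\psi(x)/\|c(x)\|$ is bounded away from zero for all $x\in X$ of sufficiently large norm with $0<\|c(x)\|\le a$.*

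*Then $\{x_k\}$ converges for every starting point and every admissible choice of parameters.*

Indeed, (a) excludes (v) and (b) excludes (iv). Neither condition restricts $f$ at infeasible points.

For general smooth data we have the following counterpart of [11, Theorem 2.4].

**Theorem 2.6.** *Suppose that Assumption 2.1 holds and $\{x_k\}$ is bounded. Then one of the following holds:*

- *(i) Every limit point of $\{x_k\}$ is an infeasible stationary point.*
- *(ii) $\mu_k$ is eventually constant, $\{y_k\}$ is bounded, and $\sum_k\|F_{OPT}(x_k,y_k)\|^2<\infty$.*
- *(iii) $\mu_k\to0$, all limit points are feasible, at least one violates the LICQ, and $F_{OPT}(x_k,\pi_k)\to0$ along the infinite set $\mathcal Y$. Each limit point of $\{x_k\}_{k\in\mathcal Y}$ at which the error bound holds is first-order stationary with some multiplier.*

Case (ii) now concerns the whole sequence, case (iii) has no hypothesis on $\mu_k$, and the LICQ excludes case (iii) without any second-order condition. The approximate KKT property in (iii) comes from the factor $\mu_k$ in (2.6). That device is standard, and [11] already points to modifications that secure stationarity in this case.

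## 3. Examples

References to [11] are to the arXiv version, and the parameters of its algorithm carry the names used there.

### 3.1 Steering alone does not prevent divergence

Consider
$$\min\ x_2^2-x_1x_2^4\quad\text{subject to}\quad x_1=0,\quad -1\le x_1\le1 .$$
The origin is the only stationary point, and it solves the problem. Every AL subproblem is unbounded below.

Run [11, Algorithm 3] with Cauchy steps from $x=(1,2)$, $y=0$, and $\mu=1$, with $\kappa_tt_1\ge1$ and $T_1<28$. At $x_1=1$ and $x_2\ge2$ we have $\nabla_x\mathcal L=(1-x_2^4,\,2x_2-4x_2^3)$. Hence $x_1$ stays at its upper bound, and the steering condition holds. The second components of $F_L$ and $F_{AL}$ are at least $28$, so no parameter is ever updated. Since $\mathcal L$ is concave in $x_2$ on this region, unit steps are accepted and $x_2\to\infty$.

Here $\psi=|x_1|$ and the LICQ holds on $\Omega$. By Theorem 2.4, Algorithm 1 converges to the solution from every starting point, with $\mu_k$ eventually constant.

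The example also shows why exact feasibility matters in (v). Along $(1/j,j)$ we have $c\to0$ and $f\to-\infty$, although the optimal value is zero.

### 3.2 An unscaled tolerance does not ensure stationarity

Minimize $x_1+x_2$ subject to $x_1=0$. Run [11, Algorithm 3] from $x=0$ and $y=0$, with $\gamma_\mu=\gamma_t=\gamma_T=\kappa_1=t_1=\frac12$ and $\delta=\mu_0=T_1=1$.

Iteration $k$ starts with $\mu=2^{-k}$, and the Cauchy step $-\mu(1,1)$ violates the steering condition. After $\mu$ is halved, the step $(0,-\mu)$ meets all the requirements and is accepted. The targets are then updated because $\|F_{AL}\|=\sqrt2\,2^{-k-1}\le T_{k+1}$.

The iterates converge to the nonstationary point $(0,-1)$. The hypothesis in case (iii) of [11, Theorem 2.4] holds here with $p=1$, so that case needs a rescaled tolerance even as stated.

### 3.3 Every outcome is needed

Each problem below admits only the indicated outcome of Theorem 2.4.

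| Problem | Outcome |
|---|---|
| $\min 0$ s.t. $x^2+1=0$ | (i) |
| the problem in §3.1 | (ii) |
| $\min x$ s.t. $x^2=0$ | (iii) |
| $\min 0$ s.t. $\sqrt{1+x^2}-x=0$ | (iv) |
| $\min x_2$ s.t. $x_1=0$ | (v), $f_*=-\infty$ |
| $\min\sqrt{1+x_2^2}-x_2$ s.t. $x_1=0$ | (v), $f_*=0$ |

## 4. Conclusion

On semialgebraic problems, an adaptive AL line search method can be analyzed without assumptions on its iterates. It diverges only when the constraint violation has a stationary point at infinity or the objective has an unbounded feasible sublevel set. The results concern Algorithm 1 rather than the unmodified method of [11]. They give no rate of convergence, and we have not tested the new updates numerically.

## References

1. P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optim.* 16 (2005).
2. R. Andreani, G. Haeser, R. W. Prado, L. D. Secchin, Primal-dual global convergence of an augmented Lagrangian method under the error bound condition, Optimization Online (2025).
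3. R. Andreani, J. M. Martínez, A. Ramos, P. J. S. Silva, A cone-continuity constraint qualification and algorithmic consequences, *SIAM J. Optim.* 26 (2016).
4. E. G. Birgin, E. V. Castelani, A. L. M. Martinez, J. M. Martínez, Outer trust-region method for constrained optimization, *J. Optim. Theory Appl.* 150 (2011).
5. E. G. Birgin, A. De Marchi, P. Mehlitz, Elastically safeguarded augmented Lagrangian methods, arXiv:2607.02697.
6. J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
7. J. Bolte, E. Pauwels, Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs, *Math. Oper. Res.* 41 (2016).
8. J. Bolte, S. Sabach, M. Teboulle, Nonconvex Lagrangian-based optimization: monitoring schemes and global convergence, *Math. Oper. Res.* 43 (2018).
9. H.-F. Chen, *Stochastic Approximation and Its Applications*, Kluwer, 2002.
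10. A. R. Conn, N. I. M. Gould, Ph. L. Toint, A globally convergent augmented Lagrangian algorithm for optimization with general constraints and simple bounds, *SIAM J. Numer. Anal.* 28 (1991).
11. F. E. Curtis, N. I. M. Gould, H. Jiang, D. P. Robinson, Adaptive augmented Lagrangian methods: algorithms and practical numerical experience, arXiv:1408.4500.
12. F. E. Curtis, H. Jiang, D. P. Robinson, An adaptive augmented Lagrangian method for large-scale constrained optimization, *Math. Program.* 152 (2015).
13. A. Chiche, J. Ch. Gilbert, How the augmented Lagrangian algorithm can deal with an infeasible convex quadratic optimization problem, *J. Convex Anal.* 23 (2016).
14. L. El Bourkhissi, I. Necoara, Complexity of a linearized augmented Lagrangian method for nonconvex minimization with nonlinear equality constraints, arXiv:2301.08345.
15. D. Fernández, M. V. Solodov, Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition, *SIAM J. Optim.* 22 (2012).
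16. M. R. Hestenes, Multiplier and gradient methods, *J. Optim. Theory Appl.* 4 (1969).
17. M. Fukushima, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, *Math. Program.* 53 (1992).
18. O. Hinder, Y. Ye, A one-phase interior point method for nonconvex optimization, arXiv:1801.03072.
19. C. Kanzow, J. Krüger, Convergence of the safeguarded augmented Lagrangian method under the Polyak–Łojasiewicz constraint qualification for constrained composite optimization, arXiv:2606.25567.
20. K. Kurdyka, On gradients of functions definable in o-minimal structures, *Ann. Inst. Fourier* 48 (1998).
21. K. Kurdyka, P. Orro, S. Simon, Semialgebraic Sard theorem for generalized critical values, *J. Differential Geom.* 56 (2000).
22. B. Liu, K. Deng, Z. Wang, Z. Wen, A fixed-penalty linearized augmented Lagrangian method with classical multiplier updates, arXiv:2608.19847.
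23. L. van den Dries, C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* 84 (1996).
24. M. J. D. Powell, A method for nonlinear constraints in minimization problems, in *Optimization*, Academic Press, 1969.
25. R. T. Rockafellar, Augmented Lagrangians and applications of the proximal point algorithm in convex programming, *Math. Oper. Res.* 1 (1976).

## Appendix A. Well-posedness

In the lemmas of both appendices, Assumption 2.1 holds, and either $\{x_k\}$ is bounded or Assumption 2.3 holds. The letters $C$ and $N$ denote positive constants that do not depend on $k$ and may change between occurrences. We write
$$\mathcal L_k=\mathcal L(x_k,y_k,\mu_k),\qquad \Delta x_k=x_{k+1}-x_k,\qquad r_k=1+\|x_k\|,\qquad \lambda_k=\mu_k\omega_k\le1 .$$

### A.1 Preliminary results

By construction,
$$\|y_k\|\le\rho\omega_k,\qquad t_k\ge\tau\sqrt{\mu_k},\qquad 1/\omega_k\le T_k\le1.\tag{A.1}$$
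If (2.6) held with $c_k=0$, then by (2.3) the algorithm would have stopped. Hence any $k\notin\mathcal S\cup\mathcal M$ satisfies $k\in\mathcal Y$, $b_k>0$, and $k-1\in\mathcal S$. Since projections are nonexpansive, such a $k$ also satisfies
$$\|y_{k+1}-y_k\|\le\|c_k\|/\mu_k,\qquad |\mathcal L_{k+1}-\mathcal L_k|\le\|c_k\|^2\le b_k/2.\tag{A.2}$$

We write $a_k\lesssim a_k'$ to mean $a_k\le Cr_k^Na_k'$. Continuous semialgebraic functions on a closed set have polynomial growth [6, Proposition 2.6.2]. Thus $f$, $c$, and their first two derivatives are $\lesssim1$ in norm at $x_k$. Then $\|s_k\|\le\delta\|G_k\|\lesssim1$, so the same bounds hold on the segment $[x_k,x_k+s_k]$. Steps start only from points with $\|x_k\|\le\rho\omega_k$, and therefore
$$r_k\le C\omega_k^N\quad\text{for all }k.\tag{A.3}$$
Consequently, if $\mu_k\to0$, the factors hidden in $\lesssim$ grow more slowly than every power of $1/\mu_k$. If $\mu_k\not\to0$, then $\{x_k\}$ is bounded. Whenever $\{x_k\}$ is bounded, $\mathcal R$ is finite and the hidden factors are constants.

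**Lemma A.1.**

- *(a) $|\chi_k-\psi_k|\lesssim\lambda_k$.*
- *(b) For $k\in\mathcal S$,*
$$\|\Delta x_k\|\le\delta\chi_k,\qquad D_k\ge\tfrac\eta\delta\chi_k\|\Delta x_k\|,\qquad \chi_k^2\lesssim D_k,\qquad |D_k-(v_k-v_{k+1})|\lesssim\lambda_k\|\Delta x_k\|.$$
- *(c) For $k\notin\mathcal S\cup\mathcal R$, we have $\chi_k+\psi_k\lesssim\lambda_k$.*

*Proof.* By (A.1), $\|G_k-J_k^Tc_k\|+\|H_k-J_k^TJ_k\|\lesssim\lambda_k$. This gives (a).

(b) Let $1\le M\lesssim1$ bound $\|H_k\|$, $\|J_k\|^2$, and the Hessian of $\mathcal L(\cdot,y_k,\mu_k)$ on $[x_k,x_k+s_k]$. Taking $\beta=1/M$ and using (2.2) gives
$$\tilde C_k\ge\chi_k^2/(2M),\qquad C_k^v\ge\psi_k^2/(2M).\tag{A.4}$$
By (2.4), $\|s_k\|^2\le\delta^2\Delta\tilde q_k(s_k)$. Also $G_k^Ts_k\le-\Delta\tilde q_k(s_k)$. By Taylor's theorem, the line search accepts every $\alpha\in(0,1]$ with $\alpha\le2(1-\eta)/(M\delta^2)$. Hence $1\lesssim\alpha_k$, and $\chi_k^2\lesssim D_k$ by (A.4). The first two inequalities follow from (2.4). The last follows because $\mathcal L-v=\mu_k\ell$.

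(c) If (2.6) holds, then $\chi_k\le\mu_k$ and we use (a). Otherwise (2.5) fails, and by (a) we may assume that $\psi_k\ge\lambda_k$. Then $\chi_k$, $\|F_{AL}\|$, $\|F_{FEAS}\|$, and $\|s_k\|$ are all $\lesssim\psi_k\lesssim1$. Therefore
$$|\Delta\tilde q_k(s_k)-\Delta q_k^v(s_k)|\lesssim\lambda_k\psi_k .$$
By (2.2),
$$\Delta\tilde q_k(\beta F_{AL})=\tfrac\beta2(\chi_k^2+\|F_{AL}\|^2)-\tfrac{\beta^2}2\max\{F_{AL}^TH_kF_{AL},0\}.$$
The same formula holds for $\Delta q^v_k(\beta F_{FEAS})$ with $\psi_k$, $F_{FEAS}$, and $J_k^TJ_k$ in place of $\chi_k$, $F_{AL}$, and $H_k$. Comparing terms gives $|\tilde C_k-C_k^v|\lesssim\lambda_k\psi_k$.

Now $\Delta\tilde q_k(s_k)\ge\kappa_1\tilde C_k$ and $\Delta q_k^v(s_k)<\kappa_2C_k^v$ imply that $(\kappa_1-\kappa_2)C_k^v\lesssim\lambda_k\psi_k$. By (A.4), $\psi_k\lesssim\lambda_k$, and (a) completes the proof. ∎

The next lemma identifies iterations in which the method descends on $v$ itself.

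**Lemma A.2.** *Suppose that $\mu_k\to0$, and fix $\beta<1$. Every sufficiently large $k\notin\mathcal R$ with $\psi_k\ge\mu_k^\beta$ satisfies $k\in\mathcal S$, $\chi_k\ge\psi_k/2$, and $v_k-v_{k+1}\ge D_k/2$.*

*Proof.* By (A.3), any quantity that is $\lesssim\lambda_k$ is $o(\psi_k)$ along these indices. The first two claims follow from Lemma A.1(c) and (a). By Lemma A.1(b), $|D_k-(v_k-v_{k+1})|\lesssim\lambda_kD_k/\chi_k$, which gives the third. ∎

### A.2 Proof of well-posedness result

*Proof of Theorem 2.2.* In line 5 we have $\chi_k>0$. Let $\beta$ attain $\tilde C_k$. Since the model reduction is a concave quadratic in $\beta$,
$$\tilde C_k\ge-\tfrac\beta2G_k^TF_{AL}\ge\tfrac14\chi_k\|\beta F_{AL}\|.$$
Thus $\beta F_{AL}$ satisfies (2.4). Every step satisfying (2.4) is a strict descent direction, so the line search terminates.

Suppose that the algorithm does not stop and that $\mathcal S$ is finite. Then eventually $x_k=x$ and $k\in\mathcal M$, so $\mu_k\to0$. Lemma A.1(c) gives $\psi(x)=0$, and line 1 then forces $c(x)=0$. Hence (2.6) fails, $t_k$ is eventually constant, and (2.5) fails for all large $k$. This means that $\|J(x)s_k\|>t_k$, which contradicts $\|s_k\|\le\delta\chi_k\to0$. ∎

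## Appendix B. Global Convergence

### B.1 Preliminary results

For $\theta\in[\frac12,1)$, let $\varphi(a)=\operatorname{sign}(a)|a|^{1-\theta}$. We use the following form of the Łojasiewicz length estimate (compare [1]). If $0\le a-a'\le1$, $K\ge1$, and $\chi\ge0$, then
$$\max\{\chi|a|^\theta,\chi^2\}\le K(a-a')\quad\Longrightarrow\quad\chi\le\tfrac{2K}{1-\theta}\big(\varphi(a)-\varphi(a')\big).\tag{B.1}$$
Indeed, if $d=a-a'>0$, then $\varphi(a)-\varphi(a')\ge(1-\theta)d/(|a|^\theta+d^\theta)$ and $\chi(|a|^\theta+d^\theta)\le2Kd$.

A *run* is a maximal, possibly empty, block of consecutive indices in $\mathcal S$, together with the next index, which *closes* it. At a closing index $k$, the quantity $b_k$ is the sum of the $D_i$ in the run.

**Lemma B.1.** *Let $m_k\equiv1$ or $m_k\equiv\mu_k$, and let $\zeta>0$. Suppose that, for all large $k$,*
$$e_{k+1}-e_k=(\mathcal L_{k+1}-\mathcal L_k)/m_k\ \text{ if }k\notin\mathcal M,\qquad |e_{k+1}-e_k|\le C\mu_k^\zeta\ \text{ if }k\in\mathcal M .$$
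*Then either $e_k\to-\infty$, or $e_k$ has a finite limit $e_*$ and, for every $\theta\in[\frac12,1)$,*
$$\sum_{k\in\mathcal S}D_k/m_k<\infty,\qquad\sum_{k\in\mathcal S}\big[\varphi(e_k-e_*)-\varphi(e_{k+1}-e_*)\big]<\infty .$$

*Proof.* If there is an infinite run, then $e_k$ is eventually decreasing and the claims are clear. Otherwise, consider a late run closed by $k$. Let $A$ be the value of $e$ at its start and let $B=e_k$, so that $A-B=b_k/m_k$.

If $k\notin\mathcal M$, then $|e_{k+1}-B|\le(A-B)/2$ by (A.2). Also, $\sum_{k\in\mathcal M}\mu_k^\zeta$ is a geometric sum. Hence $e_k\to-\infty$ if $\sum_{\mathcal S}D_k/m_k=\infty$, and $\{e_k\}$ has bounded variation otherwise.

In the latter case assume that $e_*=0$. For $A>B$ and $R=\max\{|A|,|B|\}$, we have
$$\varphi(A)-\varphi(B)\le2(A-B)R^{-\theta},\qquad \varphi(A)-\varphi\big(\tfrac{A+B}2\big)\ge\tfrac{1-\theta}2(A-B)R^{-\theta}.$$
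Moreover, $|\varphi(a)-\varphi(a')|\le2|a-a'|^{1-\theta}$. Therefore
$$\tfrac{1-\theta}4\big(\varphi(A)-\varphi(B)\big)\le\varphi(A)-\varphi(e_{k+1})+C\mu_k^{\zeta(1-\theta)}\mathbf 1_{\mathcal M}(k).$$
The next run starts at the value $e_{k+1}$, so the sum of the right-hand sides over all runs is finite. ∎

**Lemma B.2.** *We have $\sum_{\mathcal S}D_k<\infty$. If $\mu_k\to0$, then $v_k$ has a limit $\bar v\ge0$, and*
$$w_k:=v_k-\bar v\ge-C\mu_k^{3/4}.\tag{B.2}$$

*Proof.* By (A.1) and (A.3), $|\mathcal L_k-v_k|\le C\mu_k^{3/4}$. So $\mathcal L_k$ is bounded below, and $|\mathcal L_{k+1}-\mathcal L_k|\le C\mu_k^{3/4}$ for $k\notin\mathcal S$. Lemma B.1 with $e_k=\mathcal L_k$ gives all claims except (B.2).

Starting from any $k$, the value of $\mathcal L$ does not increase until the current run closes, and it then changes by at most $C\mu_k^{3/4}$. Later increases outside $\mathcal M$ are covered by the decrease in their own runs. Later increases in $\mathcal M$ total at most $C\mu_k^{3/4}$. Hence $\bar v\le\mathcal L_k+C\mu_k^{3/4}$. ∎

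### B.2 Bounded iterates

In this subsection $\{x_k\}$ is bounded. By Lemmas A.1(b) and B.2, $\sum_{\mathcal S}\chi_k^2<\infty$.

**Lemma B.3.** *If $\mu_k$ is eventually constant, then Theorem 2.6(ii) holds. If also $\sum_{\mathcal S}\chi_k<\infty$, then $\{y_k\}$ converges.*

*Proof.* The sequence $\{y_k\}$ is bounded by (A.1). For large $k\in\mathcal S$, test (2.6) fails while $\chi_k\to0$ and $T_k$ is bounded away from zero. Hence $\|c_k\|\le C\chi_k$.

For large $k\notin\mathcal S$, we have $k-1\in\mathcal S$. Thus $\|c_k\|\le C\chi_{k-1}$, and $\chi_k\le\kappa\|c_k\|$ by (2.6). By (2.3), $\|F_{OPT}(x_k,y_k)\|\le C(\chi_k+\|c_k\|)$ for every $k$. This gives the first claim, and (A.2) gives the second. ∎

**Lemma B.4.** *Suppose that $\mu_k\to0$. If $\bar v>0$, then Theorem 2.6(i) holds. If $\bar v=0$, then Theorem 2.6(iii) holds.*

*Proof.* By Lemma A.1, $\chi_k\to0$ and $\psi_k\to0$. This settles the case $\bar v>0$, so let $\bar v=0$.

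*Approximate stationarity.* Suppose that $\mathcal Y$ is finite. Then $t_k$ is eventually constant, while $c_k\to0$ and the trial steps tend to zero. Thus eventually (2.6) fails and (2.5) holds, so $\mathcal M$ is finite, a contradiction. Hence $\mathcal Y$ is infinite and $T_k\to0$. By (2.3) and (2.6), $F_{OPT}(x_k,\pi_k)\to0$ along $\mathcal Y$.

*The error bound.* Let $x_k\to x_*$ along a subsequence of $\mathcal Y$, and suppose that the error bound holds at $x_*$. We drop the index on $\mu,\omega,T,\chi,\pi$. Lemma A.1(c) gives $\|c_k\|\le C\mu\omega$, so $\|\pi\|\le C\omega$. Let $z=x_k+d$ minimize
$$f(z)+v(z)/\mu+\|d\|^2/(2\sqrt\mu)\quad\text{over }z\in X,\ \|d\|\le1 .$$
Taking $s=\beta d$ with $\beta\in(0,1]$ in the definition of $\chi$ and optimizing over $\beta$ gives $-G_k^Td\le\chi\max\{\chi,\|d\|\}$. Since $\chi\le\mu T$, Taylor's theorem yields
$$\ell(z,\pi)\ge\ell(x_k,\pi)-T\|d\|-\mu-C\omega\|d\|^2 .$$
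We also have $f(z)+v(z)/\mu\ge\ell(z,\pi)-\mu\|\pi\|^2/2$ and $f_k+v_k/\mu\le\ell(x_k,\pi)+C\mu\omega^2$. Comparing $z$ with $x_k$ therefore gives
$$\|d\|^2/(2\sqrt\mu)\le T\|d\|+C\omega\|d\|^2+C\mu\omega^2 ,$$
so $d/\sqrt\mu\to0$. The constraint $\|d\|\le1$ is thus eventually inactive, and
$$F\big(z;\ g(z)+J(z)^Tc(z)/\mu+d/\sqrt\mu\big)=0 .$$
It follows that $\psi(z)\le C\mu$, so $c(z)/\mu$ is bounded. Any limit point $y_*$ of $-c(z)/\mu$ satisfies $F_{OPT}(x_*,y_*)=0$.

*Failure of the LICQ.* Suppose that every limit point satisfies the LICQ. By compactness there are $\epsilon,\sigma>0$ such that, for large $k$ and $I_k=\{i:d_i(x_k)\ge\epsilon\}$,
$$\|[J_k^Ty]_{I_k}\|\ge\sigma\|y\|\ \text{ for all }y,\qquad \|F(x_k;G)\|\ge\min\{\epsilon,\|G_{I_k}\|\}\ \text{ for all }G.\tag{B.3}$$
In particular, $\psi_k\ge\sigma\|c_k\|$ for large $k$. For large $k\notin\mathcal S$, Lemma A.1(c) then shows that $\|c_k\|$, and $\|s_k\|$ if it is computed, are at most $C\lambda_k=o(t_k)$. So every large $k\notin\mathcal S$ belongs to $\mathcal Y$.

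For large $k\in\mathcal Y$, (2.3), (2.6), and (B.3) give
$$\|[g_k-J_k^T\pi_k]_{I_k}\|\le\|F_L(x_k,\pi_k)\|\le\min\{T_k,\ \kappa\|c_k\|/\sqrt{\mu_k}\}.\tag{B.4}$$
Thus $\{\pi_k\}_{k\in\mathcal Y}$ is bounded, and eventually $y_{k+1}=\pi_k$. Consequently $\{y_k\}$ is bounded, and $\|c_k\|/\mu_k=\|y_k-\pi_k\|\le C$ on $\mathcal Y$.

Let $p<q$ be large consecutive elements of $\mathcal Y$. Put $\mu=\mu_{p+1}\le\mu_p$ and $h_k=\|F_L(x_k,\pi_p)\|$. We estimate $h$ at the start, in the middle, and at the end of this run.

At the start, $G_{p+1}=\mu(g_p-J_p^T\pi_p)+J_p^Tc_p$, so (B.3) and (B.4) give $\chi_{p+1}\ge\sigma\|c_p\|/2$. Hence (2.6) fails at $p+1$, so $p+1\in\mathcal S$ and $\|c_p\|^2\le Cb_q$. By (B.4),
$$h_{p+1}^2\le\kappa^2\|c_p\|^2/\mu\le Cb_q/\mu .$$

For $p<k<q$, either $\chi_k>\kappa\sqrt\mu\|c_k\|$ or $\chi_k>\mu T_k\ge\mu^{3/2}/C$. Since $h_k\le C$ and $h_k\le(\chi_k+C\|c_k\|)/\mu$, both cases give $h_k\le C\chi_k\mu^{-3/2}$. Also $|h_{k+1}-h_k|\le C\chi_k$. Hence $h_{k+1}^2-h_k^2\le CD_k\mu^{-3/2}$, and summing gives
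$$h_q^2\le Cb_q\mu^{-3/2}.$$

At the end, $\pi_p=\pi_q+c_q/\mu$. By (B.3), (B.4), and the boundedness of $\|c_q\|/\mu$,
$$h_q\ge\min\{\epsilon,\ \sigma\|c_q\|/(2\mu)\}\ge\|c_q\|/(C\mu).$$

Therefore $\|c_q\|^2\le C\sqrt\mu\,b_q\le b_q/2$, so $q\notin\mathcal M$. This makes $\mathcal M$ finite, a contradiction. ∎

### B.3 Semialgebraic problems

Assumption 2.3 now holds, and $\{x_k\}$ may be unbounded. We use the following standard facts [6, 23].

- Sets defined from semialgebraic data by first-order formulas are semialgebraic, and semialgebraic families of nonempty sets have semialgebraic selections.
- A semialgebraic function of one variable has a convergent Puiseux expansion at $0^+$ and at $+\infty$. In particular, for small $\xi>0$ it satisfies $|h'(\xi)|\le C|h(\xi)|/\xi$. If it is bounded, it also satisfies $|h'(\xi)|\le C\xi^{\nu-1}$ for some $\nu>0$.

The proof of the next lemma adapts Kurdyka's curve argument [20]. The point of part (b) is its uniformity as $\mu\to0$.

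**Lemma B.5.** *Fix $a\in\mathbb R$ and $R>0$. There are $\theta\in[\frac12,1)$ and $\varepsilon>0$ such that, for $x\in X$ with $\|x\|\le R$:*

- *(a) $\psi(x)\ge|v(x)-a|^\theta$ whenever $|v(x)-a|\le\varepsilon$;*
- *(b) $\chi(x;\nabla_x\mathcal L)/\mu\ge|\mathcal L/\mu-a|^\theta$ whenever $|\mathcal L/\mu-a|\le\varepsilon$, $0<\mu\le1$, $\mu\|y\|^4\le R$, and $\chi(x;\nabla_x\mathcal L)\ge\kappa\sqrt\mu\|c(x)\|$.*

*Proof.* Put $(h,S)=(v,\psi)$ in (a) and $(h,S)=(\mathcal L/\mu,\chi/\mu)$ in (b). Let $m(\xi)$ be the infimum of $S$ over the admissible points with $|h-a|=\xi$. If there are no such points for small $\xi>0$, there is nothing to prove. Otherwise, choose a semialgebraic curve of admissible points with $|h-a|=\xi$ and $S\le m(\xi)+\xi$.

For some $\nu\in(0,\frac12]$ and all small $\xi$, we have $|x_i'|\le C\min\{\xi^{\nu-1},d_i(x)/\xi\}$. The second bound comes from the expansions of $x_i-l_i$ and $u_i-x_i$. By (2.2), for any $G$, either $|G_i|\le\chi$ or $|G_i|d_i\le\chi^2$. Thus
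$$|G^Tx'|\le C\big(\chi(x;G)\,\xi^{\nu-1}+\chi(x;G)^2/\xi\big).$$

In case (b),
$$h'=\nabla_x\mathcal L^Tx'/\mu-c^Ty'-v\mu'/\mu^2,\qquad \|c\|\le\sqrt\mu\,S/\kappa,\qquad v/\mu\le S^2/(2\kappa^2),\qquad |\mu'|\le C\mu/\xi .$$
After decreasing $\nu$, we also have $\sqrt\mu\|y'\|\le C\xi^{\nu-1}$. This is clear if $y$ is bounded. If it is not, then $\sqrt\mu\|y'\|\le C/(\xi\|y\|)$ and $\|y\|\ge\xi^{-\nu}$.

In both cases, therefore, $1=|h'|\le C(S\xi^{\nu-1}+S^2/\xi)$. Hence $m(\xi)\ge\xi^{1-\nu}/C-\xi$, and any $\theta\in(1-\nu,1)$ will do. ∎

To handle unbounded iterates, we need a single exponent for all radii.

**Lemma B.6.** *For each $a\in\mathbb R$, there are $\theta\in[\frac12,1)$ and $\varepsilon,N>0$ such that, for all $x\in X$,*
$$|v(x)-a|\le\varepsilon(1+\|x\|)^{-N}\quad\Longrightarrow\quad\psi(x)\ge|v(x)-a|^\theta .$$

*Proof.* For $\xi,R>0$, let
$$m(\xi,R)=\min\big\{1,\ \inf\{\psi(x):x\in X,\ \|x\|\le R,\ |v(x)-a|=\xi\}\big\}.$$
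This function is semialgebraic, so $Q(\xi,R,m(\xi,R))=0$ for some nonzero polynomial $Q$, of degree $d\ge1$. For all but finitely many $R$, the polynomial $Q(\cdot,R,\cdot)$ is nonzero. Fix such an $R$.

By Lemma B.5(a), $m(\xi,R)\sim A\xi^p$ as $\xi\to0$, with $A>0$ and $0\le p<1$. For $Q$ to vanish, two distinct monomials $\xi^im^j$ must have the same order $i+pj$. So $p$ is a fraction with denominator at most $d$, and hence $p\le1-1/d$.

With $\theta=1-1/(2d)$, it follows that $m(\xi,R)\ge\xi^\theta$ for small $\xi$. Since $m$ is nonincreasing in $R$, this holds for every $R$. The function
$$\varepsilon(R)=\sup\{e\le1:\ m(\xi,R)\ge\xi^\theta\text{ for all }\xi\in(0,e)\}$$
is therefore positive, nonincreasing, and semialgebraic. Hence $\varepsilon(R)>\varepsilon R^{-N}$ for all $R\ge1$, for suitable $\varepsilon$ and $N$. Take $R=1+\|x\|$. ∎

The following alternative is the central step. Either $v_k$ approaches its limit only polynomially fast in $\|x_k\|$, or it does so faster than $\mu_k$ vanishes.

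**Lemma B.7.** *If $\mu_k\to0$, then there are $\varepsilon_1,N_1>0$ and $\zeta\in(0,\frac14]$ such that one of the following holds for all large $k$:*
$$\text{(I)}\quad w_k\ge\varepsilon_1r_k^{-N_1},\qquad\qquad\text{(II)}\quad|w_k|\le C\mu_k^{1+\zeta}.$$

*Proof.* Take $\theta,\varepsilon,N$ from Lemma B.6 with $a=\bar v$. Choose $\zeta\in(0,\frac14]$ with $\theta(1+\zeta)<1$, and let $\Delta=\frac12\min\{1,\rho\log(1/\gamma)\}$. Call $k$ an *anchor* if $k\notin\mathcal R$ and $|w_k|\le\mu_k^{1+\zeta}$. All indices below are sufficiently large.

*Step 1: descent away from anchors.* Suppose that $i\notin\mathcal R$ is not an anchor and that $|w_i|\le\varepsilon r_i^{-N}$. Then $\psi_i\ge|w_i|^\theta\ge\mu_i^{\theta(1+\zeta)}$. By Lemmas A.2 and A.1(b), $i\in\mathcal S$ and
$$\chi_i|w_i|^\theta\le2\chi_i^2\lesssim w_i-w_{i+1}.$$
By (B.1), there are constants $C_0,N_0$ such that
$$\|\Delta x_i\|\le C_0r_i^{N_0}\big(\varphi(w_i)-\varphi(w_{i+1})\big).\tag{B.5}$$
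Choose $\varepsilon_1$ and $N_1$ so that, for all $r\ge1$,
$$\varepsilon_1r^{-N_1}\le\varepsilon(2r)^{-N},\qquad 2C_0(2r)^{N_0}(\varepsilon_1r^{-N_1})^{1-\theta}\le\Delta .$$

*Step 2: reaching an anchor.* Let $k\notin\mathcal R$ and $j\in\{k,k+1\}$, with $\|x_j-x_k\|\le\Delta$ and $w_j\le\varepsilon_1r_j^{-N_1}$. We claim that there is a first anchor $j'\ge j$, that $w$ is nonincreasing on $[j,j']$, and that $\mu_{j'}\ge\gamma\mu_j$.

By (B.2) and (A.3), $w_i\ge-\varepsilon_1r_j^{-N_1}$ for all $i\ge j$. We show by induction that, until an anchor is reached, $w_i\le w_j$ and $\|x_i-x_j\|\le\Delta$. These bounds give $r_i\le2r_j$ and $|w_i|\le\varepsilon r_i^{-N}$. Hence either $i\in\mathcal R$ and the iterate does not move, or Step 1 applies. Summing (B.5) from $j$ to $i$ gives both bounds at $i+1$.

All of these iterates satisfy $\|x_i\|\le\rho\omega_k+2\Delta\le\rho(\omega_k+\log(1/\gamma))$. So at most one of the indices lies in $\mathcal R$, and the others lie in $\mathcal S$. Since $\mu_i\to0$, an anchor must be reached. This proves the claim.

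*Step 3: from one anchor to the next.* Suppose that $w_k<\varepsilon_1r_k^{-N_1}$ for infinitely many $k$. The iterate does not move during $\mathcal R$, and each block of consecutive indices in $\mathcal R$ is finite. So infinitely many such $k$ lie outside $\mathcal R$, and Step 2 with $j=k$ gives arbitrarily large anchors.

Let $k$ be an anchor. If $k\notin\mathcal S$, then $x_{k+1}=x_k$. If $k\in\mathcal S$, then (B.2) gives
$$D_k\le w_k-w_{k+1}+C\mu_k^{3/4}\le C\mu_k^{3/4}.$$
Lemma A.1(b) then yields $\|\Delta x_k\|\lesssim\mu_k^{3/8}$ and $w_{k+1}-w_k\lesssim\lambda_k\mu_k^{3/8}$. In either case, $\|\Delta x_k\|\le\Delta$ and
$$w_{k+1}\le2\mu_k^{1+\zeta}\le\varepsilon_1r_{k+1}^{-N_1}.$$
Step 2 with $j=k+1$ gives the next anchor $j'$. It satisfies $\mu_{j'}\ge\gamma^2\mu_k$ and
$$-\mu_k^{1+\zeta}\le w_{j'}\le w_i\le2\mu_k^{1+\zeta}\qquad(k<i\le j').$$
Induction over the anchors proves (II), with $C=2\gamma^{-2(1+\zeta)}$. ∎

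**Lemma B.8.** *Suppose that $\mu_k$ is eventually constant (and set $\bar v=0$), or that $\mu_k\to0$ and (II) holds. Then $E_k=(\mathcal L_k-\bar v)/\mu_k$ has a limit $E_*\in[-\infty,\infty)$. If $\bar v=0$, then $f_k\to E_*$, and if $E_*$ is finite, then $\sum_{\mathcal S}D_k/\mu_k<\infty$. Moreover, either $\sum_k\|\Delta x_k\|<\infty$ or $\|x_k\|\to\infty$. If $\mu_k$ is eventually constant, then $\sum_{\mathcal S}\chi_k<\infty$.*

*Proof.* We have $E_k=f_k-c_k^Ty_k+(v_k-\bar v)/\mu_k$.

- If $\mu_k$ is eventually constant, then $\mathcal M$ is finite, and $E_k-f_k\to0$ by Lemma B.3.
- If $\bar v>0$, then $\mathcal Y$ is finite, since otherwise $\|c_k\|\le t_k\to0$ along $\mathcal Y$. Thus $y_k$ and $T_k$ are eventually constant, and $E_k-f_k$ is bounded by (II).
- If $\mu_k\to0$ and $\bar v=0$, then $|c_k^Ty_k|+|c_k^Ty_{k+1}|\le C\omega_k\mu_k^{(1+\zeta)/2}\le C\mu_k^\zeta$, and $E_k-f_k\to0$.

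In the last two cases, $|E_{k+1}-E_k|\le C\mu_k^\zeta$ for large $k\in\mathcal M$. So Lemma B.1 applies in all three cases, with $m_k=\mu_k$.

If $E_*=-\infty$, then $f_k\to-\infty$ and hence $\|x_k\|\to\infty$. Now let $E_*$ be finite, so that $\sum_{\mathcal S}D_k/\mu_k<\infty$.

If $\bar v>0$, the failure of (2.6) bounds $\chi_k/\mu_k$ away from zero for large $k\in\mathcal S$. Lemma A.1(b) then gives $\sum_k\|\Delta x_k\|<\infty$.

Finally, let $\bar v=0$ and suppose that $\|x_k\|\not\to\infty$. Choose $R\ge\sup_k\mu_k\|y_k\|^4$ such that $\|x_k\|\le R-1$ infinitely often; the supremum is finite by (A.1). For large $k$ we have $\kappa\sqrt{\mu_k}\|c_k\|\le\mu_kT_k$, by (A.1) and either (II) or Lemma B.3. Hence $\chi_k>\kappa\sqrt{\mu_k}\|c_k\|$ for large $k\in\mathcal S$.

Put $e_k=E_k-E_*$. For large $k\in\mathcal S$ with $\|x_k\|\le R$, Lemma B.5(b) gives $\chi_k/\mu_k\ge|e_k|^\theta$. Thus
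$$\max\{\chi_k|e_k|^\theta,\chi_k^2\}\le\chi_k^2/\mu_k\le C(e_k-e_{k+1}).$$
By (B.1) and Lemma B.1,
$$\sum_{k\in\mathcal S,\ \|x_k\|\le R}\chi_k<\infty .$$
Take an index with $\|x_k\|\le R-1$ beyond which this sum is less than $1/\delta$. Since $\|\Delta x_k\|\le\delta\chi_k$, the later iterates remain in the ball of radius $R$. Hence $\sum_{\mathcal S}\chi_k<\infty$ and $\sum_k\|\Delta x_k\|<\infty$. ∎

### B.4 Proofs of global convergence results

*Proof of Theorem 2.6.* Either $\mu_k$ is eventually constant or $\mu_k\to0$. Apply Lemma B.3 or Lemma B.4, respectively. ∎

*Proof of Theorem 2.4.* If $\mu_k$ is eventually constant, then $\{x_k\}$ is bounded by (A.3), and Lemmas B.8 and B.3 give (ii).

Suppose that $\mu_k\to0$. Under (I), $w_k\to0$ forces $\|x_k\|\to\infty$. Under (II), Lemma B.8 gives either finite length or $\|x_k\|\to\infty$. If the length is finite, then Lemma B.4 gives (i) or (iii).

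It remains to treat the case $\|x_k\|\to\infty$. Since $\|x_{k+1}\|\le\|x_k\|(1+\|\Delta x_k\|/\|x_k\|)$, we then have, summing over large $k$,
$$\sum_k\|\Delta x_k\|/\|x_k\|=\infty.\tag{B.6}$$

*Case 1: (I) holds or $\bar v>0$.* Then $\|c_k\|\ge\|x_k\|^{-N}$ for some $N$ and all large $k$. Suppose that $\|x_k\|\psi_k\ge\epsilon\|c_k\|$ for some $\epsilon>0$ and all large $k$. By (A.3), $\psi_k\ge\sqrt{\mu_k}$ eventually. Lemmas A.2 and A.1(b) give, for large $k\in\mathcal S$,
$$\|c_k\|\big(\|c_k\|-\|c_{k+1}\|\big)\ge v_k-v_{k+1}\ge\frac{\eta}{4\delta}\psi_k\|\Delta x_k\|\ge\frac{\eta\epsilon}{4\delta}\,\|c_k\|\,\frac{\|\Delta x_k\|}{\|x_k\|}.$$
The iterate does not move outside $\mathcal S$. Dividing by $\|c_k\|$ and summing contradicts (B.6). Hence (iv) holds.

*Case 2: (II) holds and $\bar v=0$.* Let $\operatorname{dist}(\cdot,\emptyset)=\infty$. The function $\min\{1,\operatorname{dist}(\cdot,\Omega)\}$ is continuous and semialgebraic on $X$, and it vanishes wherever $c$ does. The global Łojasiewicz inequality [6, Theorem 2.6.6 and Proposition 2.6.2] therefore gives
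$$\min\{1,\operatorname{dist}(x,\Omega)\}^N\le C(1+\|x\|)^N\|c(x)\|\qquad(x\in X).$$
By (II) and (A.3), $\Omega\ne\emptyset$, and a point $z_k\in\Omega$ nearest to $x_k$ satisfies $\|z_k-x_k\|\le\mu_k^\nu$ for some $\nu>0$ and all large $k$. Since $\nabla f$ has polynomial growth, (A.3) also gives $f(z_k)-f(x_k)\to0$. By Lemma B.8, both sequences tend to $f_*=E_*$.

If $f_*$ is finite, then Lemmas A.1(b) and B.8 give
$$\sum_{k\in\mathcal S}\frac{\chi_k}{\mu_k}\|\Delta x_k\|<\infty .$$
Together with (B.6), this forces $\liminf_k\|x_k\|\chi_k/\mu_k=0$. Inequality (2.3) completes the proof of (v). ∎
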